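\documentclass[conference,10pt]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Relative Age of Information with One Server:\\ A Sharp Factor $e$ for Known Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how much of the {\em relative Age of Information (rAoI)} is caused by packets competing for a single server. Our benchmark is the rAoI of the same packets with infinitely many servers. Arrival and service times are arbitrary, the service time of a packet is known when it arrives, and preemption is allowed. We give a randomized causal policy whose expected time-average rAoI is at most $e$ times the benchmark, over every horizon and for every source that is oblivious to the policy's random choice. No smaller factor is possible against this benchmark, even with a periodic arrival pattern, i.i.d.\ service times and full knowledge of the future. We also give a deterministic causal policy that stays within a factor $3$ on every sample path. Since no schedule beats the benchmark, both policies improve on the competitive ratio $4$ that is implicit in earlier work. Finally, we bound the higher moments of rAoI and evaluate the guarantees for Poisson arrivals.
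\end{abstract}

\section{Introduction}

Monitoring and control applications act on the most recent update they hold, and Age of Information (AoI) measures how old that update is \cite{kaul,costa,inoue}. Part of this age is due to silences of the source, which the transmitter cannot remedy. Relative Age of Information (rAoI) removes that part by subtracting the age at the transmitter from the age at the receiver. What remains is the responsibility of the delivery system.

Kesidis, Konstantopoulos and Zazanis \cite{kesidis} computed the mean rAoI of a bufferless preemptive queue. Zou, Ozel and Subramaniam \cite{zou} studied its moments under three packet management schemes and found that the choice of scheme is delicate. Preempting at every arrival is the best of the three for exponential service, while for deterministic service its rAoI diverges with the arrival rate. This leads to our question. Some rAoI would persist even if each packet had a server of its own, because transmissions take time. \textit{How close to this level can one server stay, with a single policy that knows nothing about the source in advance?}

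The closest earlier work is that of Saurav and Vaze \cite{saurav}. They allow arbitrary arrival times and arbitrary service times revealed on arrival, and prove that a policy called SRPT$^+$ has average AoI within a factor $4$ of the best offline schedule. Although they do not use the term rAoI, their Lemmas 4 and 10 bound exactly the rAoI part of the age. Their ratio $4$ therefore holds for rAoI too, and it is the best published ratio we know of. A second line of related work is online bidding and the scheduling of contract algorithms \cite{chrobak,russell}, where doubling gives the optimal deterministic ratio $4$ and a randomly shifted geometric sequence gives the optimal randomized ratio $e$. That problem corresponds to one burst of nearly simultaneous packets. We borrow from it the random shift and the weights in our converse. The new difficulty is that packets keep arriving, so that the relevant scale of service times moves up and down without notice.

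In this paper, we show that the answer is a factor of exactly $e$ when service times are known on arrival, preemption is allowed, and the source is oblivious to the transmitter's randomization. The policy that achieves it delivers packets at the ticks of a clock that runs at the reciprocal of a virtual age. The matching converse holds even for noncausal schedules and i.i.d.\ service times. It concerns the infinite server benchmark, and it does not exclude a smaller ratio against the best offline single server schedule. A different policy achieves a factor $3$ without randomization. We then treat higher moments and Poisson arrivals.

\section{The Model and the Infinite Server Benchmark}
\label{sec:model}

Packet $i\geq1$ is generated and reaches the transmitter at time $t_i$, where $0=t_0<t_1<t_2<\cdots$ and each bounded interval contains finitely many arrivals. It needs service time $S_i>0$, which is revealed at $t_i$. We call the sequence $(t_i,S_i)$ the \textit{input}. The server works on one packet at a time and may be preempted. Our policies never reuse interrupted work, whereas our converse allows this. A policy is \textit{causal} if its action at time $t$ depends on the input only through the packets with $t_i\leq t$.

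Let $u_T(t)$ and $u_R(t)$ be the largest time stamps at the transmitter and at the receiver, both initially $0$. With $\Delta_T(t)=t-u_T(t)$ and $\Delta_R(t)=t-u_R(t)$, the rAoI is
\begin{align}
\Gamma(t)=\Delta_R(t)-\Delta_T(t)=u_T(t)-u_R(t).
\end{align}
Packet $i$ is \textit{cleared} at the first time $D_i$ at which it or a newer packet is delivered, and it is \textit{pending} during $[t_i,D_i)$. Let $d_i=D_i-t_i$, and call $w_i=t_i-t_{i-1}$ the \textit{weight} of packet $i$. Then $\Gamma(t)$ is the total pending weight, so (cf.\ \cite[Lemma 4]{saurav})
\begin{align}\label{eq:area}
Q(T)\triangleq\int_0^T\Gamma(t)dt=\sum_{i:\,t_i\leq T}w_i\min\{d_i,T-t_i\}.
\end{align}
With infinitely many servers, packet $j$ is delivered at $t_j+S_j$. The clearing time and delay of packet $i$ are then
\begin{align}\label{eq:L}
L_i=\min_{j\geq i}\,(t_j+S_j),\qquad \ell_i=L_i-t_i.
\end{align}
We write $\Gamma^\circ$ and $Q^\circ$ for the rAoI and its area in this system. They satisfy (\ref{eq:area}) with $\ell_i$ in place of $d_i$.

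\begin{remark}
Every schedule has $d_i\geq\ell_i$ \cite[Lemma 5]{saurav}, and hence $\Gamma(t)\geq\Gamma^\circ(t)$. A policy within a factor $c$ of $Q^\circ$ is thus $c$-competitive for rAoI. Adding $\Delta_T$ to both sides shows that it is $c$-competitive for AoI as well.
\end{remark}

\section{Bounding rAoI with a Single Server}
\label{sec:main}

In this section, we present the randomized policy, the converse and the deterministic policy, in that order. We then turn to higher moments, and specialize to Poisson arrivals with exponential and deterministic service.

\subsection{The Clock Policy}

Fix $h>0$, let $\alpha=1/(1-e^{-h})$, and draw one number $U$ uniformly from $[0,1)$. Consider a virtual infinite server system in which all service times are multiplied by $\alpha$. Its receiver holds the time stamp
\begin{align}
v(t)=\max\big(\{0\}\cup\{t_j:\ t_j+\alpha S_j\leq t\}\big).
\end{align}
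For $t\geq t_1$, we define the clock
\begin{align}
\Phi(t)=\int_{t_1}^{t}\frac{dx}{x-v(x)}.
\end{align}
The denominator is at most $x$ and is locally bounded away from zero. So $\Phi$ is continuous, strictly increasing and unbounded. The \textit{ticks} $\tau_0<\tau_1<\cdots$ are given by $\Phi(\tau_n)=h(n+U)$.

If $\tau_n$ is the first tick with $v(\tau_n)=t_j$, where $j\geq1$, we reserve the interval $[\tau_n-S_j,\tau_n)$ for packet $j$. These reservations form the \textit{timetable} of the input. At each time, the \textit{clock policy} follows the timetable computed from the packets that have arrived so far, and it idles when that timetable reserves nothing.

\begin{theorem}\label{th:clock}
Fix any input that does not depend on $U$. The clock policy is causal, needs only one server, and satisfies
\begin{align}\label{eq:stretch}
d_i\leq\alpha e^{hV_i}\ell_i\quad\text{for all }i,
\end{align}
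where each $V_i\in[0,1)$ is a uniformly distributed function of $U$. For $h=1$, we have $\E[Q(T)]\leq e\,Q^\circ(T)$ for every $T$.
\end{theorem}

\begin{IEEEproof}
We first show that the timetable of any input is feasible. Consider a reservation for packet $j$ that ends at $\tau_n$. Since $\tau_n-t_j\geq\alpha S_j>S_j$, it starts after $t_j$. Since $v(x)\leq t_j$ for $x\leq\tau_n$,
\begin{align*}
\Phi(\tau_n)-\Phi(\tau_n-S_j)
&\leq\ln\frac{\tau_n-t_j}{\tau_n-t_j-S_j}\\
&\leq\ln\frac{\alpha}{\alpha-1}=h.
\end{align*}
The reservation thus starts no earlier than the preceding tick, and reservations do not overlap.

Next, we show that the policy carries out every reservation in the timetable of the full input. For the reservation above, $v(\tau_n)=t_j$ means that no packet newer than $j$ affects $v$ on $[0,\tau_n]$. The timetable computed at any time $t\geq t_j$ therefore has the same ticks up to $\tau_n$ and contains the same reservation. Being feasible, it contains no conflicting one. So packet $j$ is served throughout $[\tau_n-S_j,\tau_n)$. It follows that $u_R(\tau_n)\geq v(\tau_n)$ at every tick.

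Now fix $i$, let $j\geq i$ attain the minimum in (\ref{eq:L}), and put $C=t_j+\alpha S_j$. Let $\tau$ be the first tick at or after $C$. Then $\Phi(\tau)-\Phi(C)=hV_i$, where $V_i$ is the fractional part of $U-\Phi(C)/h$. This is uniform because $\Phi(C)$ depends only on the input. Since $v(x)\geq t_j$ for $x\geq C$,
\begin{align*}
hV_i\geq\int_C^{\tau}\frac{dx}{x-t_j}=\ln\frac{\tau-t_j}{\alpha S_j}.
\end{align*}
Packet $i$ is cleared by time $\tau$, so
\[
d_i\leq t_j-t_i+\alpha e^{hV_i}S_j\leq\alpha e^{hV_i}\ell_i .
\]
Finally, $\E[\alpha e^{hV_i}]=e^h/h$, which equals $e$ for $h=1$. In this case, for $t_i\leq T$,
\[
\E[\min\{d_i,T-t_i\}]\leq e\min\{\ell_i,T-t_i\},
\]
and the last claim follows from (\ref{eq:area}).
\end{IEEEproof}

\subsection{The Factor $e$ Is Sharp}

The difficult inputs are short bursts in which newer packets are longer and carry less weight. Such bursts can be produced without any dependence between arrivals and service times.

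\begin{theorem}\label{th:converse}
For every $c<e$, there are a deterministic periodic arrival pattern and a finitely supported service distribution with the following property. With i.i.d.\ service times, every single server schedule satisfies
\[
\liminf_{T\to\infty}\frac{\E[Q(T)]}{\E[Q^\circ(T)]}>c,
\]
even if it knows the whole input and can resume interrupted work.
\end{theorem}

\begin{IEEEproof}
Let $a=eN\ln q$ and $b=N(q-1)+1$. Choose $q>1$ close to $1$ and then a large integer $N$ so that $a/b>c$. Put $p_k=q^{1-k}-q^{-k}$ for $1\leq k<N$ and $p_N=q^{1-N}$. Then
\begin{align}\label{eq:p}
\sum_{l>k}p_l=q^{-k}\ \ (0\leq k<N),\qquad \sum_{k=1}^Np_kq^k=b.
\end{align}
Fix $P\geq\max\{1,a/p_N\}$. Let $0<\delta<1/(N+2)$, and let $M\geq2$ be an integer. The service time takes the values $\sigma_0=\delta^2$ and $\sigma_k=q^k$, $1\leq k\leq N$, with the probability of $\sigma_k$ proportional to $M^{2k}$.

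A burst starts at each of the times $P,2P,\ldots$ and consists of blocks $0,\ldots,N$. Block $k$ has $M^{2(N-k)+1}$ equally spaced packets spanning a time $\delta^2$. We call its first packet \textit{leader} $k$. For $k\geq1$, leader $k$ arrives $\delta p_k$ after the last packet of block $k-1$. A burst lasts at most $2\delta<P$.

A burst is \textit{good} if, for every $k$, the smallest service time in block $k$ is $\sigma_k$. The normalizing sum $\sum_kM^{2k}$ lies between $M^{2N}$ and $2M^{2N}$. Hence block $k$ misses the value $\sigma_k$ with probability at most $e^{-M/2}$, and it contains a smaller value with probability at most $2/M$. A burst is thus good with probability at least $1-\epsilon_M$, where $\epsilon_M=(N+1)(e^{-M/2}+2/M)$.

For the benchmark, the sum of $w_i\ell_i$ over a burst never exceeds $2Pq^N$. In a good burst, leader $k$ has $\ell\leq\delta^2+\sigma_k$. Leader $0$ has weight at most $P$, and the packets that are not leaders have total weight $(N+1)\delta^2$. By (\ref{eq:p}), the sum is then at most $\delta b+B\delta^2$, where $B=2P+1+(N+1)q^N$.

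For a single server, take a good burst and measure time from its start. Let $E_k$ be the time at which leader $k$ is cleared. We claim that
\begin{align}\label{eq:claim}
\sum_{k=1}^Np_k\min\{E_k,P\}\geq a.
\end{align}
If $E_N\geq P$, this follows from the choice of $P$. Otherwise, all leaders are cleared by packets of this burst. List in time order the deliveries that clear at least one of the leaders $1,\ldots,N$. They come from blocks $1\leq k_1<\cdots<k_m=N$. With $k_0=0$, the $r$th delivery clears leaders $k_{r-1}+1,\ldots,k_r$ and occurs no earlier than $q^{k_1}+\cdots+q^{k_r}$. By (\ref{eq:p}) and the inequality $x\geq e\ln x$,
\[
\sum_{k=1}^Np_kE_k\geq\sum_{r=1}^mq^{k_r-k_{r-1}}\geq eN\ln q,
\]
which proves (\ref{eq:claim}). All leaders arrive by time $2\delta$, so the area under $\Gamma$ in this period is at least $\delta(a-2\delta)$. For small $\delta$ and large $M$, we obtain
\[
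\liminf_{T\to\infty}\frac{\E[Q(T)]}{\E[Q^\circ(T)]}\geq
\frac{(1-\epsilon_M)\,\delta(a-2\delta)}{\delta b+B\delta^2+2Pq^N\epsilon_M}.
\]
The right side tends to $a/b>c$ as $M\to\infty$ and then $\delta\to0$.
\end{IEEEproof}

\subsection{A Deterministic Policy}
\label{sec:det}

For a fixed $U$, the best factor that (\ref{eq:stretch}) guarantees is $4$, at $h=\ln2$. To do better without randomization, we use the weights. Define the penalty
\begin{align}
\phi(z,\ell)=\left(\tfrac52z-3\ell\right)^+ .
\end{align}
The \textit{penalty policy} works in rounds. A round starts as soon as the server is free and some packet is pending. Let $t$ be that time and $\mathcal P$ the set of pending packets. For $i\in\mathcal P$, let
\[
z_i=t-t_i,\qquad \hat\ell_i=\min_{j\in\mathcal P,\,j\geq i}(t_j+S_j)-t_i .
\]
The policy starts a packet $j\in\mathcal P$ that minimizes $K(j)=\sum_{i\in\mathcal P}w_if_i(j)$, where
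\begin{align}
f_i(j)=\begin{cases}
z_i+S_j-3\hat\ell_i&\text{if }i\leq j,\\
\phi(z_i+S_j,\hat\ell_i)&\text{if }i>j.
\end{cases}
\end{align}
An arrival during the round replaces the packet in service if and only if it would finish strictly earlier. Up to ties, this is the preemption rule of \cite{saurav}. The round ends at its first delivery.

\begin{theorem}\label{th:det}
The penalty policy satisfies $Q(T)\leq3Q^\circ(T)$ for every input and every $T$.
\end{theorem}

This bound holds on each sample path, so the source may even react to the transmitter. It rests on the following lemma.

\begin{lemma}\label{le:step}
At the start of every round,
\[
\min_{j\in\mathcal P}K(j)\leq\sum_{i\in\mathcal P}w_i\phi(z_i,\hat\ell_i).
\]
\end{lemma}

\begin{IEEEproof}
It suffices to find a random $J\in\mathcal P$ such that $\E[f_i(J)]\leq\phi(z_i,\hat\ell_i)$ for every $i\in\mathcal P$. Let $\gamma=6/5$, and choose the unit of time so that
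\[
\min_{j\in\mathcal P}\max\{S_j,z_j/\gamma\}=1.
\]
Let $m$ attain this minimum. Let $Z$ be the sum of two independent exponential variables of rate $5/2$. For $u\geq0$,
\begin{align}\label{eq:Z}
\begin{split}
\mathbb P[Z\geq u]&=(1+2.5u)e^{-2.5u},\\
\E[(Z-u)^+]&=(0.8+u)e^{-2.5u}.
\end{split}
\end{align}
Put $\xi=1+Z$, so that $\E[\xi]=3-\gamma$. Let $J$ be the newest pending packet with $S_J\leq\xi$. It exists, and $J\geq m$.

Fix $i$. The packet $j\geq i$ that attains $\hat\ell_i$ has $S_j\leq\hat\ell_i$ and $z_j\leq z_i$. Therefore $\xi\geq\hat\ell_i$ implies $J\geq i$, and $\kappa=\max\{\hat\ell_i,z_i/\gamma\}$ is at least $1$.

Suppose first that $z_i>\gamma$ or $\hat\ell_i\leq1$. In the former case $i<m$, and in the latter $\xi\geq\hat\ell_i$. Either way, $J\geq i$ always, and
\[
\E[f_i(J)]\leq z_i+3-\gamma-3\hat\ell_i\leq3\kappa-3\hat\ell_i=\phi(z_i,\hat\ell_i).
\]

Suppose now that $z_i\leq\gamma$ and $x=\hat\ell_i>1$. Then $z_i+S_J\leq\eta$, where $\eta=\gamma+\xi$. Since $\eta-3x\leq\phi(\eta,x)-\frac32\eta$, we have
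\[
f_i(J)\leq\phi(\eta,x)-\tfrac32\eta\,\mathbf 1\{\xi\geq x\}.
\]
Thus $\E[f_i(J)]\leq0$ follows once we show
\begin{align}\label{eq:key}
\tfrac53\,\E[(\eta-\gamma x)^+]\leq\E[\eta\,\mathbf 1\{\xi\geq x\}].
\end{align}
Write $x=1+0.4y$, so that $\eta-\gamma x=1+Z-0.48y$. By (\ref{eq:Z}), the right side of (\ref{eq:key}) is $e^{-y}R(y)$ with $R(y)=3+3y+0.4y^2$.

Let $y_0=25/12$. For $0\leq y\leq y_0$, the left side of (\ref{eq:key}) is $3-0.8y$. In the series $(3-0.8y)e^y=\sum_n(3-0.8n)y^n/n!$, we drop the negative terms with $n\geq7$. It then suffices that
\[
0.3y+0.1y^2\leq0.8+\frac{y^3+y^4}{120}+\frac{y^5}{400}.
\]
Both sides increase with $y$. At $y=1.7,\,1.9,\,2,\,2.1$, the left side equals $0.799,\,0.931,\,1,\,1.071$. At $y=0,\,1.7,\,1.9,\,2$, the right side is at least $0.8,\,0.94,\,1.02,\,1.08$. The inequality therefore holds on $[0,2.1]$, which contains $[0,y_0]$. In particular, $\frac43e^{y_0}\leq R(y_0)$.

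For $y=y_0+r$ with $r\geq0$, the left side of (\ref{eq:key}) multiplied by $e^y$ is, by (\ref{eq:Z}),
\begin{align*}
\tfrac43e^{y_0}(1+0.6r)e^{-0.2r}&\leq R(y_0)(1+0.4r)\\
&\leq R(y_0)+R'(y_0)r\leq R(y).
\end{align*}
Here we used $e^{0.2r}\geq1+0.2r$, then $R(y_0)<11$ and $R'(y_0)=14/3$, and finally the convexity of $R$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:det}]
Let $g(z,\ell)=z-3\min\{z,\ell\}$. This function is convex in $z$ and satisfies $g\leq\phi$. Both $g$ and $\phi$ depend on $\ell$ only through $\min\{z,\ell\}$. By (\ref{eq:area}) and $d_i\geq\ell_i$,
\begin{align}\nonumber
Q(t)-3Q^\circ(t)&=\sum_{i:\,D_i\leq t}w_i\,g(d_i,\ell_i)\\ \label{eq:diff}
&\quad+\sum_{i:\,t_i\leq t<D_i}w_i\,g(t-t_i,\ell_i).
\end{align}
Let $\Psi(t)$ be the right side with $\phi$ in place of $g$ in the second sum. We show by induction that $\Psi\leq0$ at the start of each round and that (\ref{eq:diff}) is nonpositive throughout the round. Initially, $\Psi(t_1)=0$.

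Consider a round that starts at $t$ with $\Psi(t)\leq0$, selects packet $j$, and ends at $t+s$, where $s\leq S_j$. By the preemption rule, every packet $k$ arriving after $t$ has $t_k+S_k\geq t+s$. This has two consequences. First, for $i\in\mathcal P$ and $0\leq x\leq s$,
\[
\min\{z_i+x,\ell_i\}=\min\{z_i+x,\hat\ell_i\},
\]
so we may replace $\ell_i$ by $\hat\ell_i$ during the round. Second, a packet $k$ arriving during the round has $L_k\geq t+s$. Its contributions to (\ref{eq:diff}) and to $\Psi$ are therefore nonpositive up to time $t+s$.

Let $\Psi_0$ be the first sum in (\ref{eq:diff}) at time $t$. By Lemma \ref{le:step},
\begin{align}\label{eq:drop}
\Psi_0+K(j)\leq\Psi(t)\leq0.
\end{align}
Consider the convex function
\[
H(x)=\Psi_0+\sum_{i\in\mathcal P}w_i\,g(z_i+x,\hat\ell_i).
\]
We have $H(0)\leq\Psi(t)\leq0$. For $i\leq j$, we have $\hat\ell_i\leq z_i+S_j$ and hence $g(z_i+S_j,\hat\ell_i)=f_i(j)$. Using $g\leq\phi$ for $i>j$, we get $H(S_j)\leq\Psi_0+K(j)\leq0$. So $H\leq0$ on $[0,S_j]$, and
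\[
Q(t+x)-3Q^\circ(t+x)\leq H(x)\leq0,\quad 0\leq x\leq s.
\]
If packet $j$ is not preempted, then $s=S_j$ and $\Psi(t+s)\leq\Psi_0+K(j)\leq0$ by (\ref{eq:drop}). If it is preempted, then the delivery clears all of $\mathcal P$, and $\Psi(t+s)\leq H(s)\leq0$.

Between rounds nothing is pending, so $\Psi$ is constant and equals (\ref{eq:diff}). An arrival adds a term that is initially zero. Each round delivers a different packet, so finitely many rounds start before $T$, and the induction is complete.
\end{IEEEproof}

\subsection{Higher Moments}

Higher moments of rAoI depend on which packets are pending together, so they are not controlled by (\ref{eq:area}) alone. Still, one policy bounds all of them simultaneously. We write $|\cdot|$ for Lebesgue measure and do not optimize the constants.

\begin{theorem}\label{th:moments}
For every input, every $T$ and every $\theta>0$, the clock policy with $h=\ln2$ and $U=0$ satisfies
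\begin{align}\label{eq:tail}
|\{t\leq T:\Gamma(t)>16\theta\}|\leq8\,|\{t\leq T:\Gamma^\circ(t)>\theta\}|.
\end{align}
Consequently, $\int_0^T\Gamma^kdt\leq8\cdot16^k\int_0^T(\Gamma^\circ)^kdt$ for all $k>0$.
\end{theorem}

\begin{IEEEproof}
By (\ref{eq:stretch}), $d_i\leq4\ell_i$ for all $i$. Let $\mathcal E=\{t:\Gamma^\circ(t)>\theta\}$. If $i\leq j$ and $t_j-t_{i-1}>\theta$, then $[t_j,L_i)\subseteq\mathcal E$. We claim that whenever $\Gamma(t)>16\theta$, some such pair satisfies
\begin{align}\label{eq:cover}
t_j\leq t<t_j+8(L_i-t_j).
\end{align}
If a pending packet $j$ has $w_j>\theta$, we take $i=j$. Otherwise, let $i$ be the oldest pending packet, and let $j$ be the first pending packet with $t_j-t_{i-1}>\theta$. Then $t_j-t_i\leq2\theta-w_i$ and $t-t_i>16\theta-w_i$, so $t_j-t_i<(t-t_i)/8$. Also, $L_i-t_i\geq d_i/4>(t-t_i)/4$. Subtracting gives $L_i-t_j>(t-t_i)/8$, which implies (\ref{eq:cover}).

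The set $\mathcal E$ is a disjoint union of maximal intervals $[a,b)$. By (\ref{eq:cover}), the intervals $[a,a+8(b-a))$ cover $\{t:\Gamma(t)>16\theta\}$. Within $[0,T]$, each is at most $8$ times as long as the corresponding $[a,b)\cap[0,T]$. This proves (\ref{eq:tail}), and integration against $k\theta^{k-1}d\theta$ gives the bound on moments.
\end{IEEEproof}

\subsection{Poisson Arrivals}

Let arrivals be Poisson with rate $\lambda$, and let service times be i.i.d.\ with distribution function $F_S$, independent of the arrivals and of $U$. The benchmark follows from the standard infinite server calculation \cite{kam,talak}. For $z<t$, the number of packets that arrive in $[t-z,t]$ and finish by $t$ is Poisson with mean $\lambda\int_0^zF_S(s)ds$. The age exceeds $z$ exactly when this number is zero. Hence $\E[\Gamma^\circ(t)]$ converges to
\begin{align}\label{eq:poisson}
\overline{\Gamma}^\circ=\int_0^\infty e^{-\lambda\int_0^zF_S(s)ds}dz-\frac1\lambda.
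\end{align}
Let $\overline{\Gamma}^*$ be the infimum of $\limsup_{T}\E[Q(T)]/T$ over the causal policies of Section \ref{sec:model}. Conditioning on the input in Theorem \ref{th:clock} gives, for every $\lambda$ and $F_S$,
\begin{align}\label{eq:sandwich}
\overline{\Gamma}^\circ\leq\overline{\Gamma}^*\leq e\,\overline{\Gamma}^\circ.
\end{align}

\subsubsection{Exponential Service}
Let the service rate be $\mu$ and put $\rho=\lambda/\mu$. With $y=e^{-\mu z}$, the integral in (\ref{eq:poisson}) becomes $\mu^{-1}\int_0^1y^{\rho-1}e^{\rho(1-y)}dy$. Expanding the exponential gives
\begin{align}\label{eq:exp}
\overline{\Gamma}^\circ=\frac1\mu\sum_{n=1}^\infty\frac{\rho^{n-1}}{(\rho+1)\cdots(\rho+n)}.
\end{align}
Laplace's method in (\ref{eq:poisson}) shows that $\overline{\Gamma}^\circ\sim\sqrt{\pi/(2\lambda\mu)}$ as $\lambda\to\infty$. By (\ref{eq:sandwich}), the optimal mean rAoI decays at order $1/\sqrt{\lambda\mu}$. The three schemes in \cite{zou}, which do not use service times, have limits $1/\mu$ or $2/\mu$. None of them stays within a constant factor of $\overline{\Gamma}^*$.

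\subsubsection{Deterministic Service}
If $S_i=1/\mu$ for all $i$, then $\overline{\Gamma}^\circ=1/\mu$. An arrival never finishes before the packet in service, and $K(j)$ is strictly decreasing in $j$. The penalty policy thus never preempts and always starts the newest packet. It reduces to the M/D/1/$2^*$ scheme, whose mean rAoI tends to $3/(2\mu)$ as $\lambda\to\infty$ \cite{zou}.

\section{Numerical Results}

Table \ref{tab:1} compares our guarantees with the three schemes of \cite{zou} under exponential service. The entries are evaluations of (\ref{eq:exp}) and of the first moment formulas in \cite{zou}; no simulation is involved. The rows for the two new policies are upper bounds. At $\lambda=1$, these bounds are weaker than the performance of the classical schemes. The guarantee of the clock policy is below all three at $\lambda=10$, and the gap widens with the load. When service times are known, more frequent arrivals offer shorter packets to choose from, and a single server can exploit this to within a constant factor of infinitely many.

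\begin{table}[!t]
\centering
\caption{Mean rAoI for exponential service with $\mu=1$}
\label{tab:1}
\begin{tabular}{l|cccc}
\hline
Arrival rate $\lambda$&1&10&100&1000\\
\hline
M/M/1/1&1.50&1.91&1.99&2.00\\
M/M/1/$2^*$&1.42&1.98&2.00&2.00\\
M/M/1 with preemption&1.00&1.00&1.00&1.00\\
Penalty policy bound $3\overline{\Gamma}^\circ$&2.15&1.00&0.36&0.12\\
Clock policy bound $e\overline{\Gamma}^\circ$&1.95&0.91&0.32&0.11\\
Benchmark $\overline{\Gamma}^\circ$&0.72&0.33&0.12&0.04\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

In this paper, we determine the worst-case cost in mean rAoI of having one server instead of infinitely many. With preemption, service times known on arrival, and an oblivious source, the cost is a factor of exactly $e$. A causal policy with one random variable attains it, and knowledge of the future cannot lower it. For deterministic causal policies, we show that the best factor lies between $e$ and $3$. Its exact value remains open, as does the best competitive ratio for rAoI against an offline single server schedule.

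\end{document}
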